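# Repeated Confounding-Robust Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned by the confounding-robust method of Kallus and Zhou is no worse than the standard of care, up to an error of order $\sqrt{v/n}$ for a study of size $n$ and a policy class of dimension $v$. We ask what remains of this guarantee when the learned policy becomes the standard of care and the method is run again on a new study. With infinite data nothing is lost. With finite data, we show that the worst-case harm after $K$ rounds is of order $\min\{\Gamma-1,\sqrt{Kv/n}\}$, where $\Gamma$ is the sensitivity parameter. Thus $K$ successive studies are only as safe as one study of size $n/K$, and eventually the protection against confounding disappears. Our bounds match up to constants outside a polylogarithmic window around the crossover, and up to $\sqrt{\log K}$ inside it. Replacing the original regret bound by the sharp one makes the worst case worse: its exact order is $\min\{\Gamma-1,K\sqrt{v/n}\}$, even with known nuisance functions. Finally, no rule that remembers only the current policy can both improve and stay safe indefinitely, whereas pooling past data preserves the one-round guarantee forever.

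## 1 Introduction

Treatment guidelines are revised repeatedly. Each revision is compared with the guideline then in force, often by a new committee with a new observational dataset. Such data may be confounded, so a revision should be adopted only if it improves care under every plausible pattern of confounding.

Kallus and Zhou (2018, 2021) give a method for making one such revision. It minimizes the worst-case estimated regret against a baseline policy over an uncertainty set of propensity weights. Unlike in ordinary policy learning, the baseline affects the output: where the data cannot rank two options, the method keeps the current one.

This feature has a consequence that appears not to have been studied. Suppose sampling error causes a small harmful change among patients whose treatment effect has an unidentified sign. That change is now part of the baseline. The next study will rarely undo it, because the reverse change cannot be certified either. The method therefore preserves its own mistakes. How much harm can they add up to?

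Summing the one-round guarantee gives $K\sqrt{v/n}$. Without confounding the answer is $\sqrt{v/n}$ for every $K$, since the baseline is then irrelevant. We establish the following.

- For the method of Kallus and Zhou, harm grows as $\sqrt{Kv/n}$ until it reaches $\Gamma-1$, the order of the harm from ignoring confounding altogether (Theorems 1 and 2). The lower bound needs only cutoffs on a risk score.
- The growth can be linear in $K$ if the method is run with sharp bounds, or if the direction of confounding changes between studies (Theorem 3).
- Some loss with $K$ is unavoidable for every memoryless rule, and an adoption threshold achieves the best possible dependence on $K$ (Theorem 4). Pooling the data removes the dependence (Theorem 5).

## 2 Problem Statement and Preliminaries

Each unit has covariates $X$ and potential losses $Y(0),\dots,Y(m-1)$, drawn from a fixed population, with $m\ge2$. A policy $\pi$ assigns treatment $t$ with probability $\pi(t\mid x)$. Its value is
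$$V(\pi)=\sum_t V^t(\pi),\qquad V^t(\pi)=\mathbb E[\pi(t\mid X)Y(t)],$$
and lower values are better.

Study $k$ records $(T,X,Y)$, with $Y=Y(T)$, for $n$ new units that are iid given the past. Its assignment mechanism may depend on the past, for example through the guideline in force. We write $P_k$ for expectation under study $k$ given the past, and $\hat P_k$ for its sample average.

The nominal propensity $\tilde e_{k,t}(x)=\mathbb P_k(T=t\mid X=x)$ is known. The true propensity $e_{k,t}(x,y)=\mathbb P_k(T=t\mid X=x,Y(t)=y)$ is not. Their reciprocals, as functions of $(t,x,y)$, are $\tilde W_k$ and $W_k^*$.

**Assumption 1 (Boundedness, overlap and bounded confounding).** We have $|Y(t)|\le1$ and $\tilde e_{k,t}\ge\nu>0$. Every study satisfies the marginal sensitivity model of Tan (2006) with $\Gamma=1+\gamma\in(1,2]$:
$$a_k\le W_k^*\le b_k,\qquad a_k=1+\Gamma^{-1}(\tilde W_k-1),\quad b_k=1+\Gamma(\tilde W_k-1).$$

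**Assumption 2 (Policy class).** The class $\Pi$ contains the initial standard of care $\pi_0$. As a class of functions of $(t,x)$, it has pseudo-dimension at most $v$, where $v\ge1$.

For deterministic policies the pseudo-dimension is the VC dimension.

**Assumption 3 (Stable direction).** There is a fixed function $s(t,x,y)\in\{-1,1\}$ with $s\cdot(W_k^*-\tilde W_k)\ge0$ for every $k$.

Assumption 3 holds automatically when the studies are identically distributed. It also lets the propensities and the strength of confounding change over time.

Constants $c,C>0$ depend only on $m$ and $\nu$ and may change from line to line. We write $u_\pm=\max(\pm u,0)$ and $1_t=\mathbb I[T=t]$. We assume that minima are attained and suprema are measurable.

## 3 Related Work

**Policy learning under confounding.** The closest work is Kallus and Zhou (2018, 2021), whose estimator we analyze. Kallus, Mao and Zhou (2019) derive baseline-dependent rules from intervals for conditional effects. Dorn and Guo (2023) show that self-normalized bounds of the kind used by Kallus and Zhou are conservative, and find the sharp ones. Dorn, Guo and Kallus (2025) and Oprescu et al. (2023) give orthogonal scores for the sharp bounds, and Hess et al. (2026) learn policies efficiently from sharp bounds on policy value. These guarantees all concern a single study.

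**Repeated updates.** Thomas et al. (2015) apply high-confidence policy improvement incrementally, without confounding. Gradual deterioration of a reference treatment is known as *biocreep* in non-inferiority trials (Everson-Stewart and Emerson, 2010) and in the approval of modified prediction algorithms (Feng, Emerson and Simon, 2021). Moser et al. (2026) exhibit drift caused by optimizing a proxy score. Our setting has no non-inferiority margin, and the population criterion is a valid bound on true regret. The drift comes from sampling error combined with the status quo inertia described by Bewley (2002).

**Techniques.** Our upper bound combines chaining, offset maximal inequalities in the spirit of Liang, Rakhlin and Sridharan (2015), and the classical device of describing a path by successive midpoints. Its shape resembles advanced composition in differential privacy (Dwork, Rothblum and Vadhan, 2010), but here the errors do not cancel. Adoption thresholds are a standard remedy (e.g., Blum and Hardt, 2015). Our pooling argument is a variant of the be-the-leader argument (Kalai and Vempala, 2005).

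## 4 Repeated robust policy improvement

For a baseline $\pi$ and a candidate $\pi'$, put $f=(\pi'(T\mid X)-\pi(T\mid X))Y$. The estimated worst-case regret in study $k$ is
$$\hat R_k(\pi,\pi')=\sum_t\ \sup_{a_k\le W\le b_k}\frac{\hat P_k[1_tWf]}{\hat P_k[1_tW]},$$
where an empty arm contributes zero. Its population version $\overline R_k$ uses $P_k$ in place of $\hat P_k$. The *Kallus–Zhou iteration* and its *harm* are
$$\pi_k\in\operatorname*{argmin}_{\pi\in\Pi}\hat R_k(\pi_{k-1},\pi),\qquad H_K=\mathbb E V(\pi_K)-V(\pi_0).\tag{1}$$
Our results hold however ties are broken.

In the population there is no drift. Suppose the studies are identically distributed. For fixed $W$ the regret is linear in $\pi'-\pi$, so
$$\overline R(\pi_0,\pi)\le\overline R(\pi_0,\pi_1)+\overline R(\pi_1,\pi).$$
If $\pi_1$ minimizes $\overline R(\pi_0,\cdot)$, then $\overline R(\pi_1,\pi)\ge0$ for every $\pi\in\Pi$, so later rounds find no further improvement. Moreover, no step with $\overline R\le0$ increases $V$. Any harm in (1) is therefore a finite-sample effect.

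## 5 Analysis, composition guarantees, and lower bounds

### 5.1 The square-root law

Throughout, let
$$\delta=\sqrt{Kv/n},\qquad L=\log(eK).$$

**Theorem 1 (Composition bound).** Suppose Assumptions 1–3 hold. Then the Kallus–Zhou iteration satisfies
$$H_K\le C\min\Big\{\delta+\frac{\delta^2L^5}{\gamma},\ \ \delta\sqrt L,\ \ \gamma+\sqrt{v/n}\Big\}.$$

The square root comes from a ratchet effect. At each point $(t,x,y)$ the true weight is far from at least one end of its interval. Changing the centered loss there in the corresponding direction is overcharged by order $\gamma$, so a harmful sequence of policies must be almost monotone. A bounded monotone sequence has bounded total movement, and the sampling error of a move scales with the square root of its size. The worst case is $K$ moves of size $1/K$.

A round-by-round version of this argument loses a factor $\sqrt L$. We remove it by showing that almost monotone paths of length $K$ have entropy of order $Kv$, rather than $Kv\log K$ (Lemma 3).

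**Theorem 2 (Matching lower bound).** Let $K,v\ge1$ and $\gamma\ge C\sqrt{v/n}$. There is an instance satisfying Assumptions 1–3, with two treatments, nominal propensity $1/2$ and identically distributed studies, for which
$$H_K\ge c\min\{\gamma,\delta\}.$$
Its policies choose one cutoff on a risk score in each of $v$ strata.

For such $\gamma$, the worst-case harm is thus of exact order $\delta$ when $\delta\le\gamma/L^5$, and of exact order $\gamma$ when $\delta\ge\gamma$. In between, the bounds differ by at most a factor of order $\sqrt L$. About $n\gamma^2/v$ rounds can remove the protection against confounding, even though $\Gamma$ is correctly specified in every study.

### 5.2 Sharp bounds and changing confounding

One might expect a less conservative bound to behave better. Take $m=2$ and identically distributed studies. Let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, and let $[\tau^-(x),\tau^+(x)]$ be its identified interval under the sensitivity model.

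The *sharp iteration* replaces the objective in (1) by
$$\hat P_k[\Delta_+\phi^+-\Delta_-\phi^-],\qquad \Delta=\pi(1\mid X)-\pi_{k-1}(1\mid X).$$
The scores $\phi^\pm(T,X,Y)$ are bounded by $C$ and have conditional means $\tau^\pm(X)$. They equal $\tau(X)$ wherever $X$ determines both potential outcomes. Examples are $\tau^\pm(X)$ themselves and the orthogonal scores of Oprescu et al. (2023) at the true nuisance functions.

**Theorem 3 (Linear accumulation).** Let $v\ge2$ and $\gamma\ge C\sqrt{v/n}$. Over two-treatment instances satisfying Assumptions 1 and 2, the worst-case harm is of exact order
$$\min\{\gamma,\ K\sqrt{v/n}\}$$
in each of the following cases:

1. the sharp iteration, with identically distributed studies;
2. the Kallus–Zhou iteration, without Assumption 3.

In case 1, if also $\tau^+-\tau^-\ge w$ everywhere for some $w\in(0,1]$, then $H_K\le C(\delta+\delta^2L^5/w)$.

The sharp iteration can thus lose its protection after $\gamma\sqrt{n/v}$ rounds, the square root of the number for the original method. A sharp bound charges nothing for switching back and forth among patients whose effects are identified. If the policy class ties those switches to changes elsewhere, their sampling noise pays for a harmful step in every round. The original bound charges for such switches. The policy class in this lower bound is constructed to have that coupling.

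## 6 Practical Considerations in Updating the Baseline

Always comparing with $\pi_0$ preserves safety relative to $\pi_0$, but gives up the guarantee relative to the policy currently in force. We consider two remedies that keep both.

### 6.1 Memoryless rules

A *memoryless rule* is a possibly randomized map from the current policy and a new study to the next policy in $\Pi$. Its *shortfall* is the supremum of
$$\mathbb E\,\overline R(\pi,\pi_{\rm new})-\inf_{\pi'\in\Pi}\overline R(\pi,\pi')$$
over baselines $\pi\in\Pi$ and studies satisfying Assumption 1. A rule that never moves does no harm but has a large shortfall.

**Theorem 4 (The price of forgetting).**

1. Suppose Assumptions 1 and 2 hold. Adopt the minimizer in (1) only if its objective is at most $-C\sqrt{(v+\log K)/n}$, for a sufficiently large $C$. This rule has shortfall $O(\sqrt{(v+\log K)/n})$ and $\max_{k\le K}H_k=O(n^{-1/2})$.
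2. Let $\Pi$ consist of never treating and always treating. For every memoryless rule, there are an initial policy and identically distributed studies satisfying Assumption 1 such that
$$\max\Big\{\text{shortfall},\ \max_{k\le K}H_k\Big\}\ge c\min\Big\{\gamma,\sqrt{\frac{\log K}{n}}\Big\}.$$

For fixed $v$, the threshold rule is therefore optimal until the bound reaches $\gamma$. Over an unlimited horizon, every memoryless rule either forgoes improvements of order $\gamma$ or can do harm of order $\gamma$.

### 6.2 Pooling the studies

**Theorem 5 (Safety under pooling).** Suppose Assumptions 1 and 2 hold and all observations are iid. Fix any sample sizes $n=n_1<n_2<\cdots$, and in round $k$ compute the objective in (1) from the first $n_k$ observations. Then $H_K\le C\sqrt{v/n}$ for every $K$.

This holds even if the baseline is replaced after every observation. Harm accumulates only when both the original baseline and the earlier data are discarded.

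## 7 Conclusion

The safety guarantee of confounding-robust policy improvement degrades under repetition according to a square-root law, and according to a linear law in the worst case for sharp bounds. An adoption threshold slows this degradation optimally among memoryless rules, and pooling stops it. We leave open the factor $\sqrt{\log K}$ near the crossover. We have not treated estimated propensities or budgeted uncertainty sets.

# Appendix

## A Proof of the composition guarantee

### A.1 Preliminaries and one-round bounds

Call a function class *regular* if it is bounded by $C$ and its $L_1(\mu)$ covering numbers are at most $(C/\varepsilon)^{Cv}$, for every probability measure $\mu$ and every $\varepsilon\le1$. Its $L_2$ covering numbers then have the same form. Applying a pointwise Lipschitz map to boundedly many regular classes and bounded real parameters preserves regularity.

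We use two published results.

- A $[0,1]$-valued class of pseudo-dimension $v$ has $L_1(\mu)$ covering numbers at most $e(v+1)(2e/\varepsilon)^v$ (Haussler, 1995). Hence $\Pi$ is regular.
- If a regular class has $Pg^2\le C\sigma^2$ for all its members, with $\sigma\le1$, then (Chernozhukov et al., 2014, Corollary 5.1)
$$\mathbb E\sup_g|(\hat P-P)g|\le C\Big(\sigma\sqrt{\frac{v\log(e/\sigma)}n}+\frac{v\log(e/\sigma)}n\Big).\tag{2}$$

**Lemma 1 (One round).** Under Assumptions 1 and 2,
$$0\le\overline R_k(\pi,\pi')-\{V(\pi')-V(\pi)\}\le C\gamma.$$
Given the past, $Z_k=\sup_{\pi,\pi'\in\Pi}|\hat R_k-\overline R_k|$ exceeds $C\sqrt{(v+u)/n}$ with probability at most $e^{-u}$, for every $u\ge0$.

*Proof.* The weight $W_k^*$ is feasible and gives the true regret. Every feasible weight is within $b_k-a_k\le C\gamma$ of it, and all population denominators are at least $\nu$. This proves the first claim.

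The arm-$t$ term of $\overline R_k$ is the zero of
$$\lambda\mapsto P_k\big[1_t\{b_k(f-\lambda)_+-a_k(f-\lambda)_-\}\big],$$
which decreases at rate at least $\nu$. The arm-$t$ term of $\hat R_k$ is a zero in $[-1,1]$ of the empirical version. The two terms therefore differ by at most $\nu^{-1}$ times the uniform deviation over a regular class. Apply (2) with $\sigma=1$ and the bounded differences inequality. ∎

Since $\hat R_k(\pi_{k-1},\pi_k)\le0$, each round adds at most $Z_k$ to the value. Comparing $\pi_K$ with the candidate $\pi_0$ in the last round also gives $V(\pi_K)-V(\pi_0)\le C\gamma+2Z_K$. Thus, without Assumption 3,
$$H_K\le C\min\{K\sqrt{v/n},\ \gamma+\sqrt{v/n}\}.\tag{3}$$

### A.2 The ratchet inequality

Let $Q$ be the law of $(t,X,Y(t))$ with $t$ uniform and independent of the unit. Since $1\le W_k^*\le b_k\le2/\nu$, the density $dP_k/dQ=m/W_k^*$ lies in $[\nu,m]$. Define
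$$h_\pi(t,x,y)=s(t,x,y)\{\pi(t\mid x)y-V^t(\pi)\},\qquad\mathcal F=\{h_\pi:\pi\in\Pi\}.$$
This class is deterministic, regular and bounded by 2. For functions $g,g'$, put
$$\psi_{k,t}(g)=1_t\{b_k(sg)_+-a_k(sg)_-\},$$
$$\xi_k(g,g')=\sum_t\big|(\hat P_k-P_k)\{\psi_{k,t}(g)-\psi_{k,t}(g')\}\big|.$$

**Lemma 2 (Ratchet inequality).** Suppose $\hat P_k1_t\ge\nu/2$ for all $t$. Then for all $\pi,\pi'$, with $g=h_{\pi'}-h_\pi$,
$$\hat R_k(\pi,\pi')\ge V(\pi')-V(\pi)+c\gamma\,Qg_--C\xi_k(g,0).$$

*Proof.* Drop the index $k$, and let $\lambda_t=V^t(\pi')-V^t(\pi)$. On arm $t$ we have $f-\lambda_t=sg$, and $P[1_tW^*sg]=0$. Hence
$$P\psi_t(g)=P\big[1_t\{(b-W^*)(sg)_++(W^*-a)(sg)_-\}\big].$$
Note that $\tilde W-1\ge\nu$. Where $s=1$, Assumption 3 gives $W^*-a\ge\tilde W-a\ge\gamma\nu/2$, and $(sg)_-=g_-$. Where $s=-1$, it gives $b-W^*\ge\gamma\nu$, and $(sg)_+=g_-$. Thus $P\psi_t(g)\ge(\gamma\nu/2)P[1_tg_-]$.

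Choose $W=b$ where $sg>0$ and $W=a$ elsewhere. The arm-$t$ ratio, minus $\lambda_t$, equals $\hat P\psi_t(g)/\hat P[1_tW]$. The denominator lies in $[\nu/2,2/\nu]$, so this is at least
$$(\nu/2)P\psi_t(g)-(2/\nu)|(\hat P-P)\psi_t(g)|.$$
Sum over $t$ and use $P\ge\nu Q$. ∎

### A.3 Entropy of almost monotone paths

For a path $h=(h_0,\dots,h_K)\in\mathcal F^{K+1}$, write $g_k=h_k-h_{k-1}$. Its total downward movement is $\eta(h)=\sum_kQ(g_k)_-$. Telescoping gives
$$\sum_kQ|g_k|\le4+2\eta(h).\tag{4}$$

Fix an $L_1(Q)$ net $\mathcal F_0\subset\mathcal F$ of radius $r=(eK)^{-2}$, with $\log|\mathcal F_0|\le CvL$. A tilde denotes replacement of each member of a path by a nearest point of $\mathcal F_0$. Since $L\le K$, we have $Kr\le1/(7L)$.

**Lemma 3 (Path entropy).** Let $1/(4L)\le\varepsilon\le1$. There is a deterministic set of at most $\exp\{CKv\log(e/\varepsilon)\}$ sequences $u$ of functions bounded by 2 such that every path with $\eta(h)\le L^{-4}$ satisfies $\sum_kQ(h_k-u_k)^2\le C\varepsilon$ for one of them.

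*Proof.* Choose $B=2^J$ with $L\le B<2L$. By repeating $h_K$, extend the path to a length $K'\le3K$ divisible by $B$, and split it into blocks of length $B$. Call a block *bad* if its downward movement exceeds $1/(KL^2)$. There are at most $K/L^2$ bad blocks.

Set $u_k=\tilde h_k$ at all block endpoints and throughout the bad blocks. This concerns at most $CK/L$ indices. Including the choice of bad blocks, there are at most $e^{CKv}$ possibilities.

*Construction in good blocks.* Proceed by bisection, for $j=J-1,\dots,0$. At a level-$j$ midpoint $k$, the functions $u_{k\pm2^j}$ have already been chosen. For $h'\in\mathcal F$, let
$$F_k=|u_{k+2^j}-u_{k-2^j}|,\qquad \operatorname{cl}(h')=\operatorname{med}(u_{k-2^j},h',u_{k+2^j}),$$
where the median is pointwise. Then $\{\operatorname{cl}(h')-\operatorname{cl}(h'')\}^2\le F_k|h'-h''|$.

Cover $\mathcal F$ in $L_1$ of the probability measure proportional to $F_k\,dQ$. This yields a list of at most
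$$\{C(1+4^jK\,QF_k/\varepsilon)\}^{Cv}$$
functions of the form $\operatorname{cl}(h')$, one of which satisfies
$$Q\{u_k-\operatorname{cl}(h_k)\}^2\le\varepsilon4^{-j}/K\tag{5}$$
when taken as $u_k$. If $QF_k=0$, a list of one function suffices. The list depends only on the earlier choices.

*Counting.* Each new function lies pointwise between its two neighbors, so bisection does not increase total variation. At each level, the sum of the $QF_k$ is therefore at most $\sum_kQ|\tilde g_k|$, which is at most 7 by (4).

Level $j$ has at most $K'2^{-j-1}$ midpoints. By concavity of the logarithm, the logarithms of all the list sizes sum to at most
$$Cv\sum_{j\ge0}K'2^{-j-1}\log(C8^j/\varepsilon)\le CKv\log(e/\varepsilon).$$
A tree has at most $M$ leaves if the product of its branching numbers along every branch is at most $M$. This gives the stated count.

*Accuracy.* At a midpoint $k$, define
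$$d_k=|h_k-\operatorname{med}(h_{k-2^j},h_k,h_{k+2^j})|\le(h_{k-2^j}-h_k)_++(h_k-h_{k+2^j})_+.$$
The block is good and $d_k\le4$, so $Qd_k^2\le4/(KL^2)$. The median is 1-Lipschitz in the maximum norm of its arguments, so pointwise
$$|u_k-h_k|\le|u_k-\operatorname{cl}(h_k)|+d_k+\max_\pm|u_{k\pm2^j}-h_{k\pm2^j}|.$$

Call $k'$ an ancestor of $k$ if the dyadic interval with midpoint $k'$ contains $k$ in its interior. There is at most one ancestor at each level. Each neighbor $k\pm2^j$ is a block endpoint or an ancestor of $k$, and its own ancestors are ancestors of $k$ other than $k$ itself. By induction, $|u_k-h_k|$ is at most the sum of the two endpoint errors and of $|u_{k'}-\operatorname{cl}(h_{k'})|+d_{k'}$ over the ancestors $k'$. By (5) and $J\le C\sqrt L$,
$$\|u_k-h_k\|_{L_2(Q)}\le4\sqrt r+2\sqrt{\varepsilon/K}+\frac{2J}{L\sqrt K}\le C\sqrt{\varepsilon/K}.$$
The same bound holds where $u_k=\tilde h_k$. Square and sum over $k$. ∎

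### A.4 A maximal inequality over paths

Let $\Xi(h)=\sum_k\xi_k(g_k,0)$. The next lemma uses only the following properties:

- $\mathcal F$ is deterministic, regular and bounded by 2;
- $P_k\le mQ$;
- each $\psi_{k,t}$ is determined by the past, is pointwise $C$-Lipschitz, and vanishes at zero.

**Lemma 4 (Accumulated sampling error).** For $0<\kappa\le1$,
$$\mathbb E\sup_h\{\Xi(h)-\kappa\eta(h)\}\le C\min\Big\{\delta+\frac{\delta^2L^5}\kappa,\ \delta\sqrt L+\frac{\delta^2L}\kappa\Big\}.$$

*Proof.* **Finite families.** Let $g,g'$ be deterministic and bounded by 4, and let $0<\lambda\le1$. Write $\xi_k$ as a maximum over $2^m$ choices of signs. The usual exponential moment bound for bounded centered variables gives
$$\mathbb E\big[e^{n\lambda\xi_k(g,g')}\mid\text{past}\big]\le2^m\exp\{Cn\lambda^2Q(g-g')^2\}.$$
Let $\mathcal A$ be a finite deterministic family of pairs of sequences, and put $\ell=\log(1+|\mathcal A|)+mK$. Iterating over $k$, summing over $\mathcal A$ and applying Jensen's inequality gives
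$$\mathbb E\max_{\mathcal A}\Big(\sum_k\xi_k(g_k,g_k')-C\lambda\sum_kQ(g_k-g_k')^2\Big)_+\le\frac{\ell}{n\lambda}.\tag{6}$$
If every pair has $\sum_kQ(g_k-g'_k)^2\le\varepsilon$, optimizing over $\lambda$ yields
$$\mathbb E\max_{\mathcal A}\sum_k\xi_k(g_k,g_k')\le C\big(\sqrt{\varepsilon\ell/n}+\ell/n\big).\tag{7}$$

**Discretization.** Apply (2) conditionally in each round, with $\sigma=\sqrt r$. This gives
$$\mathbb E\sup_h\sum_k\xi_k(g_k,\tilde g_k)\le CK\big(\sqrt{rvL/n}+vL/n\big)\le C(\delta+\delta^2L).\tag{8}$$

**All paths.** By (4), $\sum_kQ\tilde g_k^2\le20\{1+\eta(h)\}$. Apply (6) to the pairs $(\tilde g,0)$, for which $\ell\le CKvL$, and add (8). We obtain a constant $C_1\ge1$ and a random variable $S_\lambda\ge0$ such that
$$\Xi(h)\le C_1\lambda\{1+\eta(h)\}+S_\lambda\quad\text{for all }h,\qquad\mathbb ES_\lambda\le C(\delta+\delta^2L/\lambda).\tag{9}$$
Taking $\lambda=\min\{\kappa/C_1,\delta\sqrt L\}$ proves the second bound.

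For the first bound, take $\lambda=\kappa L^{-4}/(2C_1)$. Every path with $\eta(h)>L^{-4}$ then has $\Xi(h)-\kappa\eta(h)\le S_\lambda$, and $\mathbb ES_\lambda\le C(\delta+\delta^2L^5/\kappa)$.

**Almost monotone paths.** It remains to treat paths with $\eta(h)\le L^{-4}$. Let $i_*$ be the least integer with $4^{-i_*}\le1/L$. For $0\le i\le i_*$, let $g^{(i)}$ be the increments of the approximation from Lemma 3 with $\varepsilon=4^{-i}$. Use the triangle inequality for $\xi_k$ along the chain
$$0,\ g^{(0)},\ \dots,\ g^{(i_*)},\ \tilde g,\ g.$$
The link ending at $g^{(i)}$ has total squared length at most $C4^{-i}$ and has $\ell\le CKv(i+1)$. The link ending at $\tilde g$ has total squared length at most $C/L$ and has $\ell\le CKvL$. By (7) and (8), the expected supremum of $\Xi$ over these paths is at most
$$C\sum_{i\le i_*}\big\{2^{-i}\sqrt{i+1}\,\delta+(i+1)\delta^2\big\}+C(\delta+\delta^2L)\le C(\delta+\delta^2L).$$
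Adding the bounds for the two sets of paths completes the proof. ∎

### A.5 Proof of Theorem 1

We may assume $\delta\le1$, since $H_K\le2$. By a Chernoff bound, the condition of Lemma 2 fails in some round with probability at most $Kme^{-\nu n/8}\le C\delta^2$.

Otherwise, sum Lemma 2 over the rounds and use $\hat R_k(\pi_{k-1},\pi_k)\le0$. This gives
$$V(\pi_K)-V(\pi_0)\le C\sup_h\{\Xi(h)-c\gamma\eta(h)\}.$$
The supremum is nonnegative, because constant paths are allowed. Lemma 4 now gives the first bound of the theorem, and (3) gives the third. The second follows from Lemma 4 if $\delta\sqrt L\le\gamma$, and from (3) otherwise. ∎

## B Proofs of the lower bounds

### B.1 A drift lemma

Consider $q$ strata, each with a state in $\{0,\dots,I\}$ that starts at 0. In each round, a feasible displacement $i$ in stratum $j$ has a random gain $G_j(i)$, with $G_j(0)=0$. A learner selects displacements whose total gain is at least half the largest possible total gain.

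**Lemma 5 (Drift).** For each $B_0$ there are constants $c_1\le1\le A$ with the following property. Suppose $\sigma\ge1$ and, given the past, for all feasible displacements:

1. $G_j(i)$ is a sum of $n$ iid terms bounded by $B_0$, each nonzero with probability at most $\sigma^2|i|/n$;
2. $\operatorname{Var}G_j(1)\ge\sigma^2/4$;
3. $-c_1\sigma i\le\mathbb EG_j(i)\le0$ for $i>0$, and $\mathbb EG_j(i)\le-A\sigma|i|$ for $i<0$.

Then the expected average state $y_K$ after $K$ rounds is at least $c\min\{I,K\}$, where $c$ depends only on $B_0$.

*Proof.* Let $D_j(i)=G_j(i)-\mathbb EG_j(i)$. Rosenthal's inequality gives $\mathbb ED_j(i)^6\le C_0\sigma^6|i|^3$. By condition 2 and Hölder's inequality, $\mathbb E|D_j(1)|\ge4c_1\sigma$ for some $c_1\le1$ depending only on $B_0$. Thus $\mathbb EG_j(1)_+\ge c_1\sigma$.

For $\beta\ge1$, let $M_j=\max_i(D_j(i)-\beta\sigma|i|)_+$. Since $(x-a)_+\le x^6/a^5$,
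$$\mathbb EM_j\le C_0\sigma\beta^{-5}\sum_{i\ne0}i^{-2}.$$
Choose $\beta$ so that this is at most $c_1\sigma/8$, and put $A=2\beta$. Condition 3 then gives $G_j(i)\le\beta\sigma i+M_j$ for displacements of either sign. The selected displacements $i_j$ therefore satisfy
$$\beta\sigma\sum_ji_j\ge\frac12\sum_{j:\ \text{state}<I}G_j(1)_+-\sum_jM_j.$$
The expected fraction of strata in state $I$ is at most $y_k/I$. Taking expectations,
$$y_{k+1}-y_k\ge\frac{c_1}{2\beta}\Big(\frac34-\frac{y_k}I\Big).$$
Hence $y_K\ge\frac{3I}4\{1-(1-\frac{c_1}{2\beta I})^K\}\ge c\min\{I,K\}$. ∎

### B.2 An outcome model

All our examples have nominal propensity $1/2$, $Y(0)=0$ and $Y(1)\in\{-1,1\}$. The sensitivity model then says that, given $X$, the likelihood ratio of $Y(1)$ between $T=0$ and $T=1$ lies in $[1/\Gamma,\Gamma]$.

For $0\le d\le\gamma/4$, define model $\mathsf M_d$ by
$$\mathbb P(Y(1)=1\mid T=1)=p=\frac{1+d}{1+\Gamma},\qquad\mathbb P(Y(1)=-1\mid T=0)=\frac{1-p}\Gamma.$$
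The likelihood ratio is $1/\Gamma$ at $-1$. At $+1$ it lies in $[1,\Gamma]$, because $p\ge1/(1+\Gamma)$. So the sensitivity model holds, and the true effect is the largest one compatible with the data. The unconfounded effect $2p-1$ is also compatible. Therefore
$$\tau=\tau^+=d/\Gamma,\qquad\tau^-\le2p-1\le-\gamma/6.\tag{10}$$

For a move between deterministic policies, let $n_1$ be the number of treated units, and let $n_\pm$ be the number of them with $f=\pm1$. Define the gain
$$G=n_--\Gamma n_+,$$
which is additive over strata.

Since $b/a=\Gamma$, we may rescale the weights to lie in $[1,\Gamma]$. The largest numerator in $\hat R$ is then $-G$, and every denominator lies in $[n_1,\Gamma n_1]$. Thus $\hat R>0$ if $G<0$, and otherwise
$$-G/n_1\le\hat R\le-G/(\Gamma n_1).$$
If $n_1=0$, all gains are zero. In every case the Kallus–Zhou minimizer obtains at least half the maximal gain, as Lemma 5 requires.

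Under $\mathsf M_d$, a unit with $T=1$ that the move switches to treatment contributes mean $-d$ and variance $(1+d)(\Gamma-d)\ge1$ to $G$. One that the move switches to control contributes mean $-(\gamma-d)$.

### B.3 Proof of Theorem 2

Let $X$ consist of a uniform stratum in $\{1,\dots,v\}$ and an independent uniform score in $\{1,\dots,I\}$. In each stratum, state $l$ treats the scores at most $l$. This class has VC dimension $v$. Start from never treating, and use $\mathsf M_d$ everywhere, with
$$I=\Big\lfloor\min\Big\{K,\frac{n\gamma^2}{16A^2v}\Big\}\Big\rfloor,\qquad\sigma^2=\frac n{vI},\qquad d=\frac{c_1}\sigma.$$
The hypothesis on $\gamma$ ensures $I\ge1$. Also $\gamma\sigma\ge4A$, so $\sigma\ge1$ and $d\le\gamma/4$.

Each score level of each stratum contains $\sigma^2/2$ treated units in expectation. Conditions 1 and 2 of Lemma 5 hold with $B_0=2$. The mean gain is $-d\sigma^2i/2$ for $i>0$ and at most $-\gamma\sigma^2|i|/4$ for $i<0$, so condition 3 holds too. Since $I\le K$, we get $y_K\ge cI$, and
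$$H_K=\frac d\Gamma\cdot\frac{y_K}I\ge c\sqrt{vI/n}\ge c\min\{\gamma,\delta\}.\qquad∎$$

### B.4 Proof of Theorem 3

**Upper bounds.** Case 2 is (3). In case 1, the population objective exceeds the true regret by between $0$ and $C\gamma$, because $\tau^-\le\tau\le\tau^+$ and $\tau^+-\tau^-\le C\gamma$. By (2), its expected uniform estimation error is at most $C\sqrt{v/n}$. The proof of (3) therefore applies.

**Lower bounds.** Take $q=\lfloor v/2\rfloor$ equally likely strata, and set
$$\sigma^2=n/q,\qquad I=\lfloor\gamma\sigma/(12A)\rfloor\ge1,\qquad d=c_1I/\sigma\le\gamma/12.$$
Half of each stratum has a uniform score in $\{1,\dots,I\}$ and follows $\mathsf M_d$. The other half is a *neutral group*, in which $Y(1)$ is a fair sign. State $l$ treats the scores at most $l$, and treats the neutral group exactly when $l$ is odd. Each stratum contributes at most 2 to the VC dimension.

In case 1, the sign $Y(1)$ in the neutral group is recorded in $X$. Both scores $\phi^\pm$ then equal that sign. Let the gain be $-n$ times the sharp objective. It is additive over strata, and the learner maximizes it exactly.

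In case 2, the sign is not recorded. If the current policy leaves a neutral group untreated, its next study has
$$\mathbb P(Y(1)=1\mid T=1)=\frac1{1+\Gamma},\qquad\mathbb P(Y(1)=1\mid T=0)=\frac\Gamma{1+\Gamma}.$$
Otherwise the two probabilities are exchanged. The population stays fixed and Assumption 1 holds. Use the gain from Section B.2.

In both cases, switching a neutral group contributes mean zero to the gain and ensures $\operatorname{Var}G_j(1)\ge\sigma^2/4$. By Section B.2, the score levels contribute a mean in $[-d\sigma^2i/I,0]$ for $i>0$, and at most $-\gamma\sigma^2|i|/(12I)$ for $i<0$. Each unit belongs to stratum $j$ with probability $\sigma^2/n$. Lemma 5 therefore applies. The neutral groups have average effect zero, so
$$H_K=\frac d\Gamma\cdot\frac{y_K}{2I}\ge\frac{c\min\{I,K\}}\sigma\ge c\min\{\gamma,K\sqrt{v/n}\}.$$

**Intervals of width at least $w$.** Let $s(x)=1$ if $\tau(x)$ is closer to $\tau^+(x)$ than to $\tau^-(x)$, and $s(x)=-1$ otherwise. Put
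$$h_\pi=s\,\pi(1\mid\cdot),\qquad\psi_t(g)=1_t\{(sg)_+\phi^+-(sg)_-\phi^-\}.$$
For $g=h_{\pi'}-h_\pi$, the population objective minus the true regret is
$$P\big[(sg)_+(\tau^+-\tau)+(sg)_-(\tau-\tau^-)\big]\ge(w/2)\,Qg_-.$$
Sum over the rounds and apply Lemma 4 with $\kappa=w/2$. ∎

## C Proofs for the updating rules

### C.1 Proof of Theorem 4

**Part 1.** Let $\vartheta=C\sqrt{(v+\log K)/n}$ be the threshold. By Lemma 1, an adopted move has true regret at most $Z_k-\vartheta$, and $\mathbb E(Z_k-\vartheta)_+\le C/(K\sqrt n)$. Summing over the rounds bounds the harm. The output always has empirical objective within $\vartheta$ of the minimum, so the shortfall is at most $\vartheta+2\mathbb EZ_k$.

**Part 2.** Let $K\ge2$ and $d=c_2\min\{\gamma,\sqrt{\log K/n}\}$, with $c_2\le1/4$ small. We may assume the shortfall is at most $d/4$.

First consider an unconfounded study of the form in Section B.2, with $p=(1-d)/(1+\Gamma)$. Switching from never treating to always treating has worst-case regret $-d/(\Gamma p+1-p)\le-d/2$. The rule must therefore switch with probability at least $1/2$.

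The chi-square divergence of one observation in this study from one under $\mathsf M_d$ is at most $Cd^2$. By the Cauchy–Schwarz inequality, the switching probability under $\mathsf M_d$ satisfies
$$\alpha\ge\tfrac14e^{-Cnd^2}\ge\frac1{4K}$$
when $c_2$ is small enough.

Let $\beta$ be the probability of the reverse switch under $\mathsf M_d$. The policies form a two-state Markov chain. Summed over the two initial states, the probability of being in the other state at time $k$ is $1-(1-\alpha-\beta)^k$. This is at least $1/5$, either at $k=1$ if $\alpha+\beta\ge1$, or at $k=K$ otherwise. So from one of the initial states, the chain is in the other state with probability at least $1/10$.

If that initial state is never treating, the harm under $\mathsf M_d$ is at least $d/20$. If it is always treating, use the unconfounded model with the same observed law as $\mathsf M_d$. By (10), the harm is then at least $\gamma/60$. ∎

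### C.2 Proof of Theorem 5

For arm $t$, let $w_i=\mathbb I[T_i=t]W_i^*$ and $D_N=\sum_{i\le N}w_i$. Define
$$\hat V_N^t(\pi)=D_N^{-1}\sum_{i\le N}w_i\,\pi(t\mid X_i)Y_i,\qquad\hat V_N=\sum_t\hat V_N^t,$$
with $\hat V_N^t=0$ if $D_N=0$. The argument of Lemma 1 gives $\mathbb E\sup_\pi|\hat V_N^t(\pi)-V^t(\pi)|\le C\sqrt{v/N}$.

Let $\rho_N$ be the policy in force after observation $N$, and let $M=n_K$. The true weights are feasible and every update has nonpositive objective, so $\hat V_N(\rho_N)\le\hat V_N(\rho_{N-1})$. Telescoping gives
$$\hat V_M(\rho_M)\le\hat V_n(\pi_0)+\sum_{N=n}^{M-1}\{\hat V_{N+1}(\rho_N)-\hat V_N(\rho_N)\}.$$

The arm-$t$ part of the $N$th summand is
$$\frac{w_{N+1}\{\rho_N(t\mid X_{N+1})Y_{N+1}-\hat V_N^t(\rho_N)\}}{D_N+w_{N+1}}.$$
It is bounded by 2, and $D_N\ge N/2$ except with probability $e^{-cN}$. On that event, replacing the denominator by $D_N$ changes it by $O(N^{-2})$. The new observation is independent of the past and $\mathbb Ew_{N+1}=1$. The conditional mean is therefore
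$$\{V^t(\rho_N)-\hat V_N^t(\rho_N)\}/D_N+O(N^{-2}).$$

Each summand thus has expectation at most $C\sqrt v\,N^{-3/2}$, and these sum to at most $C\sqrt{v/n}$. Replacing $\hat V_M$ and $\hat V_n$ by $V$ costs the same order. ∎
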